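\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{ntheorem}
\usepackage{enumitem}

\theoremseparator{.}
\theoremheaderfont{\itshape\bfseries}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{The Exact Radius of Uniform Stability for Torque Control with Tanh-Parametrized Joint Position and Velocity Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pasandi and Pucci enforce joint limits by writing each position and each velocity as the hyperbolic tangent of an exogenous state.
Their global stability theorem assumes that an auxiliary velocity command stays feasible.
We determine how far this theorem can be improved for a fully actuated manipulator with a known model, continuous-time control, no torque limit, and constant limits that allow motion in both directions.
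The references are feasible, obey an acceleration bound, and satisfy a braking condition that is automatic if they start from rest.
They may come arbitrarily close to the limits.
We compute an exact critical radius for the initial exogenous error.
Above it, no controller, even with preview, keeps that error bounded uniformly over the references.
Below it, a static feedback with sufficient gain gives uniform exponential stability.
We then construct a parametrization that couples position and velocity, in which the same feedback with unit position gain is uniformly globally exponentially stable.
Finally, we prove that no fixed parametrization of a joint admits a convergence estimate independent of the acceleration bound.
\end{abstract}

\section{Introduction}

A torque-controlled manipulator should follow its reference while respecting the position and velocity limits of its joints.
Planners tend to use these limits fully: a minimum-time motion runs at the velocity limit and may stop next to a position limit.
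A stability guarantee is therefore most useful when it does not deteriorate as the reference approaches the limits.
This paper determines when the parametrization approach to limit avoidance can give such a guarantee.

Barrier functions are a standard tool for velocity limits \cite{ngo} and output limits \cite{tee}.
Ghosh and Bhasin \cite{ghosh} use them to obtain asymptotic tracking under position, velocity and torque bounds.
However, their reference must keep a positive margin from the limits, and the admissible initial errors shrink with this margin.

Another approach transforms the constrained states.
Zhao and Song \cite{zhao} remove in this way the feasibility conditions of backstepping and obtain ultimately bounded errors for uncertain robots.
Liang and Hassanalian \cite{liang} recently combined position and rate transformations for asymptotic tracking, again with positive reference margins.
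These works treat model uncertainty, which we do not, but they give no estimate that is uniform as the margins vanish.

The closest works parametrize the feasible set by exogenous states.
For position limits alone, Charbonneau, Nori and Pucci \cite{charbonneau} write each normalized position as $\tanh\zeta$.
Computed torque then makes the error in $(\zeta,\dot\zeta)$ linear, so one global exponential estimate holds for all references.
Pasandi and Pucci \cite{pasandi} also write each normalized velocity as $\tanh\psi$.
They prove global asymptotic stability in $(\zeta,\psi)$ with a quadratic Lyapunov function, provided that an auxiliary command $\psi_r$ remains well defined.
This leaves open whether the hypothesis can be removed, and whether the uniform estimate of the position-only case can be recovered.
We know of no lower bound for this problem.

We answer both questions for a known model, continuous-time control, unlimited torque, and the references of Assumption~\ref{as:ref} below.
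These references have bounded acceleration and need no margin.
\begin{itemize}
\item A modified feedback removes the hypothesis on $\psi_r$ (Theorem~\ref{th:global}).
For the original feedback, the hypothesis can fail in finite time from arbitrarily small errors (Section~\ref{sec:fail}).
\item In the states $(\zeta,\psi)$, no controller has a uniform global estimate.
We find the exact critical radius, and the modified feedback achieves every smaller radius (Theorem~\ref{th:radius}).
For fast references, this radius is approximately the braking distance divided by half the joint range.
\item An explicit coupled parametrization restores uniform global exponential stability (Theorem~\ref{th:coupled}).
\item In every fixed parametrization of a joint, the estimate must depend on the acceleration bound $A$.
With bounded overshoot, the exponential rate is $O(1/A)$ (Theorem~\ref{th:any}).
\end{itemize}

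Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:problem} formulates the problem.
Section~\ref{sec:main} gives the controller and the theorems.
Section~\ref{sec:examples} applies them to the setting of \cite{pasandi}, and Section~\ref{sec:conclusion} discusses their scope.
The proofs of the theorems are in the Appendix.

\section{NOTATION}\label{sec:notation}

\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, and $z_+=\max\{z,0\}$.
\item $\mathcal B=(-1,1)^2$ is the normalized feasible set of one joint.
\item The subscript $d$ marks a quantity evaluated on the reference. For a state variable $z$, we write $e_z=z-z_d$.
\item A function $\omega(r,t)$ is of class $\mathcal{KL}$ if it is continuous, increasing in $r$ with $\omega(0,t)=0$, and decreasing to zero in $t$.
\item $C$ is a positive constant that may change from line to line. It never depends on time, on the initial state, or on the particular reference.
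\end{itemize}

\section{PROBLEM STATEMENT}\label{sec:problem}

Consider the manipulator
\begin{equation}\label{eq:robot}
M(\boldsymbol q)\ddot{\boldsymbol q}+\boldsymbol h(\boldsymbol q,\dot{\boldsymbol q})=\boldsymbol\tau,\qquad \boldsymbol q\in\mathbb R^n,
\end{equation}
where $\boldsymbol h$ collects the Coriolis, centrifugal and gravity terms.
Each joint has constant limits $q_{min}<q<q_{max}$ and $\dot q_{min}<\dot q<\dot q_{max}$.

\begin{assumption}\label{as:robot}
$M$ and $\boldsymbol h$ are known and smooth, $M$ is positive definite, the state is measured, and $\boldsymbol\tau$ is unrestricted.
Every joint has $q_{min}<q_{max}$ and $\dot q_{min}<0<\dot q_{max}$.
\end{assumption}

The torque can assign all joint accelerations independently, so we study one joint at a time.
Let $q_0,\dot q_0$ be the midpoints of its two ranges and $\delta_q,\delta_{\dot q}$ their half-widths.
The exogenous states of \cite{pasandi} are defined by
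\begin{equation}\label{eq:tanh}
x=\frac{q-q_0}{\delta_q}=\tanh\zeta,\qquad
y=\frac{\dot q-\dot q_0}{\delta_{\dot q}}=\tanh\psi .
\end{equation}
Measuring time in units of $\delta_q/\delta_{\dot q}$ gives
\begin{equation*}
\dot x=v:=c+y,\qquad c=\dot q_0/\delta_{\dot q}\in(-1,1).
\end{equation*}
The smaller of the two speed limits is $V=1-|c|$.
A \emph{feasible motion} is a $C^1$ function $x$ with $(x,y)\in\mathcal B$ at all times.

\begin{assumption}\label{as:ref}
For a given $A>0$, the reference belongs to the class $\mathcal R_A$ of $C^2$ feasible motions on $[0,\infty)$ with
\begin{equation}\label{eq:class}
|\dot v_d|\le A,\qquad v_d^2\le 2A(1-|x_d|).
\end{equation}
\end{assumption}

\begin{remark}\label{rem:brake}
The second inequality is the usual braking condition (see \cite{delprete}), imposed for both directions of motion.
It restricts only the start of the reference.
Indeed, if $|\dot v_d|\le A$, the reference travels at least $v_d^2/(2A)$ in its present direction during the next $|v_d|/A$ time units, and likewise during the preceding ones if they exist.
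Feasibility thus implies the inequality for $t\ge2/A$, and for all $t$ if $v_d(0)=0$.
The class $\mathcal R_A$ is invariant under forward time shifts.
\end{remark}

The exogenous error is $E=\|(e_\zeta,e_\psi)\|$.
It compares the margins of the robot with those of the reference.
For example, if $\ell=x_d-x$, then
\begin{equation}\label{eq:ratio}
e^{-2e_\zeta}=\Big(1+\frac{\ell}{1-x_d}\Big)\Big(1-\frac{\ell}{1+x_d}\Big)^{-1}.
\end{equation}

We ask for which $r$ some controller guarantees
\begin{equation}\label{eq:uniform}
E(0)\le r\quad\Longrightarrow\quad \sup_{t\ge0}E(t)\le R
\end{equation}
with one finite $R$ for all references in $\mathcal R_A$.
A nonincreasing, positive definite quadratic form in $(e_\zeta,e_\psi)$, common to all references, would give \eqref{eq:uniform} for every $r$.
So would any global $\mathcal{KL}$ estimate common to all references.

\section{CONTROLLER AND STABILITY LIMITS}\label{sec:main}

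Assumptions~\ref{as:robot} and~\ref{as:ref} are in force in all theorems.

\subsection{Control policy}

For gains $k,\mu>0$, we impose on each joint
\begin{equation}\label{eq:law}
\dot\psi=\dot\psi_d-k\dot e_\zeta-\mu s,\qquad s=e_\psi+ke_\zeta .
\end{equation}
In physical time, where $\mu$ is rescaled and $k$ is unchanged, this is the static feedback
\begin{equation*}
\boldsymbol\tau=\boldsymbol h+MJ_\psi\big(\dot{\boldsymbol\psi}_d-k\dot{\boldsymbol e}_\zeta-\mu\boldsymbol s\big),
\end{equation*}
with $J_\psi=\operatorname{diag}(\delta_{\dot q,i}(1-y_i^2))$.
It uses only the present position, velocity and acceleration of the reference.

The variable $s$ is a sliding variable in the sense of Slotine and Li \cite{slotine}, and $s(t)=s(0)e^{-\mu t}$.
The policy is obtained from that of \cite{pasandi} by replacing $\psi_r$ with $\psi_d$ and taking $(k_1,k_2,k_3)=(\mu k^2,\mu k,\mu)$.
These gains make the Lyapunov function of \cite{pasandi} degenerate, so a different analysis is needed.
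Set
\begin{equation}\label{eq:rate}
\alpha=\frac{V^3}{80(1+A)},\qquad \lambda=\min\Big\{\mu,\frac{k\alpha}{192}\Big\}.
\end{equation}
The numerical factors are not optimized.

\begin{theorem}\label{th:global}
For all $k,\mu>0$ there are $C_1,\varepsilon_1,T_0>0$, depending only on $c,A,k,\mu$, such that under \eqref{eq:law}, for every reference in $\mathcal R_A$ and every initial state in $\mathcal B$:
\begin{enumerate}[label=T1.\arabic*),leftmargin=30pt]
\item the solution is a feasible motion on $[0,\infty)$ and its acceleration is bounded;
\item if $E(0)\le\varepsilon_1$, then $E(t)\le C_1e^{-\lambda t}E(0)$ for all $t\ge0$;
\item $E(t)\le e^{-\lambda(t-T)}$ for all $t\ge T$, where
\begin{equation*}
T=T_0+\mu^{-1}\log(1+|s(0)|).
\end{equation*}
\end{enumerate}
For references with $|x_d|\le1/2$, T1.2 holds with $C_1$ and $\varepsilon_1$ independent of $A$.
\end{theorem}

By \eqref{eq:robot}, the torque is bounded along each solution.
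The proof of existence does not use the braking condition.
By Remark~\ref{rem:brake} and continuous dependence on $[0,2/A]$, every feasible $C^2$ reference with bounded acceleration is therefore globally asymptotically stable under \eqref{eq:law}.
This is the conclusion of \cite[Theorem~1]{pasandi} with no hypothesis on $\psi_r$.

\subsection{The exact radius}

Theorem~\ref{th:global} does not bound the peak of $E$ before time $T$.
For time-varying systems, uniform local stability and uniform attraction need not imply such a bound \cite{teel}.
Here the obstruction applies to every controller.
It is governed by the normalized braking distance
\begin{equation*}
\beta=\frac{V^2}{2A}=\frac{\min\{\dot q_{max},-\dot q_{min}\}^2}{2a\,\delta_q},
\end{equation*}
where $a$ is the bound on $|\ddot q_d|$ in physical units.
Define the continuous function
\begin{equation}\label{eq:rstar}
r_*(\beta)=
\begin{cases}
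\log\dfrac{2+\beta}{2-\beta}, & 0<\beta\le\frac23,\\[2mm]
\frac12\log\big(4\beta+\sqrt{16\beta^2-8\beta}\big), & \beta\ge\frac23 .
\end{cases}
\end{equation}

\begin{theorem}\label{th:radius}
The supremum of the radii $r$ for which some controller achieves \eqref{eq:uniform} is $r_*(\beta)$. More precisely:
\begin{enumerate}[label=T2.\arabic*),leftmargin=30pt]
\item Let $r>r_*(\beta)$.
There are one smooth reference in $\mathcal R_A$, a duration $T_*$, times $t_j$, initial states with $E(t_j)<r$, and numbers $R_j\to\infty$, such that every feasible motion from the $j$th state has $|e_\zeta(t_j+T_*)|\ge R_j$.
\item Let $0<r<r_*(\beta)$.
For every sufficiently large $k$ and every $\mu>0$, there is $C$ such that \eqref{eq:law} gives
\begin{equation*}
E(t)\le Ce^{-\lambda t}E(0),\qquad t\ge0,
\end{equation*}
for all references in $\mathcal R_A$ and all $E(0)\le r$.
\end{enumerate}
\end{theorem}

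Statement T2.1 concerns all feasible motions, so it covers controllers with memory, preview and arbitrarily large torques.
It uses a single reference, so it also excludes uniform global asymptotic stability of that trajectory, with uniformity understood in the initial time.
For $n$ joints and the norm of the stacked errors, the critical radius is $\min_i r_*(\beta_i)$: apply T2.1 to a minimizing joint and T2.2 to every joint.

\begin{remark}\label{rem:sep}
Replacing $\tanh$ by another saturation function does not give a global estimate.
The proof of T2.1 also yields unbounded errors from bounded initial errors in any continuous parametrization that has a state depending on $x$ alone and diverging at the position limits.
\end{remark}

\subsection{A coupled parametrization}

In view of Remark~\ref{rem:sep}, we mix position and velocity in both exogenous states:
\begin{equation}\label{eq:coupled}
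\sigma=\artanh\frac{x+y}{1+xy},\qquad
\rho=\arsinh\frac{x-y}{1+xy}.
\end{equation}
With $\chi=\zeta-\psi$, the addition formulas give
\begin{equation}\label{eq:chi}
\sigma=\zeta+\psi,\qquad \sinh\chi=\sinh\rho\,\cosh\sigma .
\end{equation}
Thus \eqref{eq:coupled} is an analytic diffeomorphism from $\mathcal B$ onto $\mathbb R^2$.
Its inverse is $x=\tanh\frac{\sigma+\chi}{2}$, $y=\tanh\frac{\sigma-\chi}{2}$, with $\chi$ given by \eqref{eq:chi}.
Like \eqref{eq:tanh}, it represents every feasible state and no other.
Let $\widetilde E=\|(e_\sigma,e_\rho)\|$.

\begin{theorem}\label{th:coupled}
Apply \eqref{eq:law} with $k=1$ and any $\mu>0$.
There is $C$, depending only on $c,A,\mu$, such that
\begin{equation}\label{eq:uges}
\widetilde E(t)\le Ce^{-\lambda t}\widetilde E(0),\qquad t\ge0,
\end{equation}
for every reference in $\mathcal R_A$ and every initial state in $\mathcal B$.
Moreover, $|e_x|+|e_y|\le C\widetilde E$.
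\end{theorem}

Estimate \eqref{eq:uges} has the form that computed torque gives for an unconstrained robot.
Neither the parametrization nor the controller depends on $A$ or on a margin.

\subsection{Dependence on the reference acceleration}

In the position-only case of \cite{charbonneau}, the constants of the computed-torque estimate are also independent of $A$.
With a velocity limit, no parametrization of the joint recovers this property.

\begin{theorem}\label{th:any}
Let $\Phi$ be any homeomorphism from $\mathcal B$ onto $\mathbb R^2$, and let $E_\Phi=\|\Phi(x,y)-\Phi(x_d,y_d)\|$.
There is $\eta>0$ such that, for every $A\ge64/V$, some reference in $\mathcal R_A$ with $|x_d|\le1/2$ has the following property.
Every feasible motion with $|e_x(0)|\le1/8$ and $E_\Phi\le\eta$ on $[0,t]$ satisfies
\begin{equation}\label{eq:slow}
|e_x(t)|\ge|e_x(0)|-\frac{8+129t}{A}.
\end{equation}
Consequently, for any fixed $r>0$ and any controllers, which may depend on the reference:
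\begin{enumerate}[label=T4.\arabic*),leftmargin=30pt]
\item no single $\omega\in\mathcal{KL}$ gives $E_\Phi(t)\le\omega(E_\Phi(0),t)$ for all these references and all $E_\Phi(0)\le r$;
\item if $E_\Phi(t)\le Ce^{-\lambda_At}E_\Phi(0)$ holds for these references and all $E_\Phi(0)\le r$, with $\lambda_A>0$ and $C$ independent of $A$, then $\lambda_A=O(1/A)$ as $A\to\infty$.
\end{enumerate}
\end{theorem}

The order in T4.2 is sharp for references with $|x_d|\le1/2$.
By \eqref{eq:rate} and the last sentence of Theorem~\ref{th:global}, it is attained by \eqref{eq:law} with fixed gains in the states \eqref{eq:tanh}.

\section{EXAMPLES}\label{sec:examples}

\subsection{The iCub leg}

Table~\ref{tab:icub} evaluates \eqref{eq:rstar} for the joint limits used in \cite{pasandi} and the illustrative bound $a=360$ deg/s$^2$.
For the hip pitch, a lag of $3$ deg at mid-range already makes a uniform bound on $E$ impossible.
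Theorem~\ref{th:coupled} covers the whole range of $165$ deg.

\begin{table}[!t]
\caption{Critical radii for the iCub leg with $a=360$ deg/s$^2$}
\label{tab:icub}
\centering
\begin{tabular}{|c||c|c|c|}
\hline
joint & hip pitch & hip roll & knee\\ \hline
half range [deg] & 82.5 & 55 & 60\\ \hline
speed limit [deg/s] & 45 & 90 & 90\\ \hline
braking distance [deg] & 2.81 & 11.25 & 11.25\\ \hline
$r_*$ & 0.034 & 0.205 & 0.188\\ \hline
\end{tabular}
\end{table}

\subsection{The original control policy}\label{sec:fail}

In our units, the command of \cite{pasandi} is
\begin{equation*}
\psi_r=\artanh(\Lambda v_d-c),\qquad \Lambda=\frac{1-x^2}{1-x_d^2}.
\end{equation*}
It is proved in \cite[Appendix]{pasandi} that, under the gain conditions given there, a fixed positive definite quadratic form in $(e_\zeta,\psi-\psi_r)$ is nonincreasing while $\psi_r$ is defined.
The discussion after the theorem there also asserts that $\psi_r$ stays defined if it is defined initially and no disturbance acts.
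We show that this assertion fails when $\beta<1$.

By symmetry, take $c\le0$, so that the upper speed limit is $V$.
Let $b=(1-\beta)/2$.
For large $j$, the motion $X_j$ in the proof of T2.1 crosses $[0,b]$ at the constant speed $(1-1/j)V$.
Use it as the reference, and start when $x_d=\varepsilon$, with $x=-\varepsilon$ and $v=v_d$.
Initially $\Lambda=1$ and $\psi=\psi_r=\psi_d$.

Suppose that the solution, with $\psi_r$ defined, continues until $x_d=b$.
The quadratic form gives $|e_x|\le|e_\zeta|\le C\varepsilon<b$ for small $\varepsilon$, independently of $j$.
The speed limit lets the lag decrease by at most $b/(j-1)$.
For large $j$, the final position thus satisfies $0<x\le b-\varepsilon$, and
\begin{equation*}
\Lambda v_d\ge\frac{1-(b-\varepsilon)^2}{1-b^2}\Big(1-\frac1j\Big)V>V .
\end{equation*}
Then $\psi_r$ is undefined, which is a contradiction.

So for $\beta<1$, the policy of \cite[Theorem~1]{pasandi} achieves \eqref{eq:uniform} for no $r>0$, whereas \eqref{eq:law} achieves every $r<r_*(\beta)$.
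We do not analyze the smoothed command of \cite[Remark~5]{pasandi}, for which that paper states no stability theorem.

\section{CONCLUSIONS}\label{sec:conclusion}

With separate hyperbolic tangents for position and velocity, global convergence is achievable, but uniform stability over $\mathcal R_A$ has the exact critical radius \eqref{eq:rstar}.
The coupled parametrization \eqref{eq:coupled} removes this restriction.
The dependence on the reference acceleration remains in every fixed parametrization of a joint.

The lower bounds concern guarantees expressed in exogenous states, and they do not say that a limit must be violated.
The positive results require an exact model and continuous-time control, and they do not enforce a prescribed torque bound.
Sampled implementation, and the extension of Theorem~\ref{th:any} to parametrizations that mix several joints, are not treated here.

\section*{APPENDIX}

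The reflection $(x,y,c)\mapsto(-x,-y,-c)$, applied to both robot and reference, preserves the problem, the policy, $E$ and $\widetilde E$.
We use it to fix signs.

\subsection{Proof of Theorem~\ref{th:global}}

Put $m=1-x_d^2$, $w=1-y_d^2$, $g=w/m\ge w$, and $\Gamma(t_0,t)=\int_{t_0}^tg$.
The first inequality below is a persistence of excitation property: the position limits force the reference to leave its speed limit regularly.

\begin{lemma}\label{lem:ref}
For every $\kappa>0$ there is $C$ such that, for all references in $\mathcal R_A$ and all $0\le t_0\le t$,
\begin{equation}\label{eq:pe}
\int_{t_0}^tw\ge\alpha(t-t_0)-1,\qquad
\frac{m(t_0)}{m(t)}\le Ce^{\kappa\Gamma(t_0,t)} .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Take a time window of length $5/V$.
By the mean value theorem, $|v_d|<V/2$ at some instant in its first $4/V$ units.
During the next $V/(4(1+A))\le1/V$ units, $|v_d|\le3V/4$, so $|y_d|\le1-V/4$ and $w\ge V/4$.
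Each window therefore contributes at least $V^2/(16(1+A))=5\alpha/V$ to the integral.
This number is less than one, so counting full windows proves the first inequality.

By \eqref{eq:class}, $v_d^2\le2Am$.
Choose $m_0\in(0,1)$ with $\sqrt{2Am_0}\le\min\{V/2,\kappa V/4\}$.
Where $m\le m_0$, we have $w\ge V/2$ and $|\dot m|\le2|v_d|\le\kappa w$.
Hence the derivative of $\log\min\{m,m_0\}$ has magnitude at most $\kappa g$ almost everywhere.
Since $m_0m\le\min\{m,m_0\}\le m$, the second inequality holds with $C=1/m_0$.
\end{IEEEproof}

\emph{Existence.}
The closed loop is smooth in $(\zeta,\psi)$ and continuous in time.
On a bounded time interval, $\psi+k\zeta=\psi_d+k\zeta_d+s$ is bounded.
Since $|c|<1$, the velocity $c+\tanh\psi$ has the sign opposite to $\zeta$ whenever $|\zeta|$ is large enough.
So $\zeta$, and with it $\psi$, stays bounded on that interval.
The solution is therefore global and feasible.

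\emph{Proof of T1.2.}
The logarithmic derivative of $1-\tanh^2$ has magnitude at most $2$, and $e^2<8$.
As long as $E\le1$, we can thus write
\begin{equation*}
\dot e_x=p_1we_\psi,\qquad e_\zeta=p_2u,\qquad u:=e_x/m,
\end{equation*}
with continuous $p_1(t),p_2(t)\in[1/8,8]$.
It follows that
\begin{equation*}
\dot e_x=-kp_1p_2\,g\,e_x+p_1ws .
\end{equation*}
Take $\kappa=k/192$, so that $kp_1p_2\ge3\kappa$.
Apply variation of constants, divide by $m(t)$, and use the second inequality in \eqref{eq:pe}:
\begin{align*}
|u(t)|\le{}&Ce^{-2\kappa\Gamma(0,t)}|u(0)|\\
&+C\int_0^te^{-2\kappa\Gamma(t',t)}g(t')|s(t')|\,dt' .
\end{align*}
The first inequality in \eqref{eq:pe} gives $e^{-\kappa\Gamma(t',t)}\le e^\kappa e^{-\lambda(t-t')}$.
We also have $|s(t')|\le|s(0)|e^{-\lambda t'}$ and
\begin{equation*}
\int_0^te^{-\kappa\Gamma(t',t)}g(t')\,dt'\le1/\kappa .
\end{equation*}
Therefore $|u(t)|\le Ce^{-\lambda t}(|u(0)|+|s(0)|)$.
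Since $e_\psi=s-ke_\zeta$, we obtain $E(t)\le C_1e^{-\lambda t}E(0)$ with some $C_1\ge1$.
If $E(0)\le\varepsilon_1:=1/(2C_1)$, continuity shows that $E$ never reaches $1$, which proves T1.2.
When $|x_d|\le1/2$, the ratio in \eqref{eq:pe} is at most $4/3$, so $C_1$ and $\varepsilon_1$ do not depend on $A$.

\emph{Proof of T1.3.}
Choose $\delta>0$ such that $|e_\zeta|\le\delta$ and $|s|\le k\delta/2$ imply $E\le\varepsilon_1$.
The bound on $s$ holds for all $t\ge T_1:=C+\mu^{-1}\log(1+|s(0)|)$.
If $t\ge T_1$ and $|e_\zeta|>\delta$, then $e_\psi$ has the sign opposite to $e_x$ and $|e_\psi|\ge k\delta/2$.
The identity
\begin{equation*}
\dot e_x=\frac{w\tanh e_\psi}{1+y_d\tanh e_\psi}
\end{equation*}
then gives $\frac{d}{dt}|e_x|\le-\frac w2\tanh(k\delta/2)$.
Because $|e_x|<2$, Lemma~\ref{lem:ref} bounds the duration of this regime by a constant.
So $E\le\varepsilon_1$ at some time no later than $T_1+C$.
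Applying T1.2 from that time proves T1.3.

\emph{Bounded acceleration.}
By continuity, it suffices to consider large $t$, where $E\le1$.
There, $u$ is bounded, and both $\Lambda=(1-x^2)/m$ and $(1-y^2)/w$ lie in $[1/8,8]$.
With $\xi=\dot e_\zeta$, the policy gives $\dot v=-k(1-y^2)\xi+O(1)$.
Differentiate $(1-x^2)\xi=v-\Lambda v_d$, using $\dot\Lambda/\Lambda=-2x\xi-2uv_d$, to get
\begin{equation*}
(1-x^2)\dot\xi=-\big[k(1-y^2)-2x(v+\Lambda v_d)\big]\xi+O(1).
\end{equation*}
Recall that $v_d^2\le2Am$ and $v-v_d\to0$.
For a small $m_1>0$ and large $t$, the bracket is thus at least $k(1-c^2)/2$ whenever $m\le m_1$.
At such times, $|\xi|$ decreases if it exceeds a fixed constant.
When $m\ge m_1$, $\xi=(v-\Lambda v_d)/(\Lambda m)$ is bounded directly.
Hence $\xi$ and $\dot v$ are bounded.
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:radius}}

For $d\ge0$, define
\begin{equation*}
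F_\beta(d)=\int_0^d\big(\sqrt{\beta/z}-1\big)_+dz=
\begin{cases}2\sqrt{\beta d}-d,&d\le\beta,\\ \beta,&d\ge\beta.\end{cases}
\end{equation*}
Suppose a reference approaches a position limit with speed $\min\{V,\sqrt{2Az}\}$ at distance $z$.
From distance $d$, it arrives after time $(d+F_\beta(d))/V$.
Thus $F_\beta(d)$ is the lag that a robot moving at speed $V$ recovers before that arrival.

\begin{lemma}\label{lem:min}
On $\{d>0:d+F_\beta(d)<2\}$, the function
\begin{equation*}
f(d)=\artanh(1-d)-\artanh(1-d-F_\beta(d))
\end{equation*}
has minimum $r_*(\beta)$, attained at some $d_*<1$.
\end{lemma}

\begin{IEEEproof}
For $d\ge\beta$, $f$ is the integral of $1/(1-z^2)$ over an interval of length $\beta$.
It decreases for $d<1-\beta/2$ and increases for $d>1-\beta/2$.
For $d=\beta z^2$ with $0<z\le1$ and $\beta z<1$,
\begin{equation*}
e^{2f}=\frac{2-\beta z^2}{z(1-\beta z)} .
\end{equation*}
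The derivative in $z$ has the sign of $\beta z(4-z)-2$, which is increasing on $(0,1]$.

If $\beta\le2/3$, then $f$ decreases on $(0,\beta]$ and $1-\beta/2\ge\beta$.
The minimum is at $d_*=1-\beta/2$ and equals $2\artanh(\beta/2)=r_*(\beta)$.

If $\beta>2/3$, the sign changes at $z_*=2-\sqrt{4-2/\beta}<1$, where $\beta z_*=2/(4-z_*)<2/3$.
Since $\beta>1-\beta/2$, $f$ increases on the rest of its domain.
So $d_*=\beta z_*^2<1$, and substitution gives $e^{2f(d_*)}=4/z_*=4\beta+\sqrt{16\beta^2-8\beta}$.
\end{IEEEproof}

\emph{Proof of T2.1.}
Assume $c\le0$, so that every feasible motion has $v<V$.
Let $X$ be a compactly supported $C^1$ motion with $|X|\le1$, $|\dot X|\le V$ and $|\ddot X|\le A$ almost everywhere, consisting of three rest-to-rest strokes $0\to-1\to1\to0$.
On the middle stroke, take
\begin{equation*}
\dot X=\min\big\{V,\sqrt{2A(1-|X|)}\big\}.
\end{equation*}
This stroke goes from $1-d_*$ to $1$ in time $T_*=(d_*+F_\beta(d_*))/V$.

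For $j\ge2$, let $X_j=(1-1/j)\,X*\varphi_j$, where $\varphi_j$ is a smooth probability density supported in $[-1/j,1/j]$.
Each $X_j$ is smooth, feasible and compactly supported, with $|\ddot X_j|\le A$, and $X_j\to X$ uniformly.
Let $x_d$ execute $X_2,X_3,\dots$ in succession.
It starts from rest, so it belongs to $\mathcal R_A$.

By Lemma~\ref{lem:min}, we can choose $\bar x\in(-1,\,1-d_*-F_\beta(d_*))$ with $\artanh(1-d_*)-\artanh\bar x<r$.
Let $t_j$ be the instant in the copy of $X_j$ that corresponds to $X=1-d_*$ on the middle stroke.
Start the robot at $(\bar x,y_d(t_j))$.
For all large $j$, we have $E(t_j)<r$.
Every feasible motion from this state satisfies
\begin{equation*}
x(t_j+T_*)\le\bar x+VT_*<1,
\end{equation*}
whereas $x_d(t_j+T_*)\to1$.
This proves T2.1 with $R_j=\zeta_d(t_j+T_*)-\artanh(\bar x+VT_*)$.

For Remark~\ref{rem:sep}, replace $d_*$ by any $d<\min\{\beta,1\}$ in the domain of $f$, and take any $\bar x\in(-1,\,1-d-F_\beta(d))$.
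The initial states of the robot and the reference then converge to points of $\mathcal B$.
Their errors are therefore bounded in every continuous parametrization, while the final positions behave as above.

\emph{Proof of T2.2.}
The main task is to bound $e_\zeta$ uniformly.
Choose $\beta'<\beta$ and $r'$ with $r<r'<r_*(\beta')$, and put $U=\sqrt{2A\beta'}<V$.

\emph{Step 1: a comparison function.}
Let
\begin{equation*}
\ell_0(d)=1-d-\tanh(\artanh(1-d)-r'),
\end{equation*}
extended continuously by $\ell_0(2)=0$.
This is the lag when $x_d=1-d$ and $e_\zeta=-r'$.
We have $\ell_0<F_{\beta'}$ on $(0,2]$.
For $d+F_{\beta'}(d)<2$ this follows from Lemma~\ref{lem:min}; for the other $d<2$ it follows from $\ell_0(d)<2-d$.
By \eqref{eq:ratio}, we also have $\ell_0(d)\le K_0d$ with $K_0=e^{2r'}-1$.

For $K\ge K_0$, define
\begin{equation*}
H(d)=\int_0^d\min\big\{K,(\sqrt{\beta'/z}-1)_+\big\}\,dz .
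\end{equation*}
Then $H(d)\ge K_0d$ for $d\le d_0:=\min\{1,\beta'/(1+K_0)^2\}$, and $H\to F_{\beta'}$ uniformly as $K\to\infty$.
By compactness of $[d_0,2]$, we can fix $K$ so that $\ell_0\le H$ on $(0,2]$.
Since $H\le H(\beta')<\beta'$, there is $\theta\in[1-e^{-2r'},1)$ such that
\begin{equation}\label{eq:H}
\ell_0(d)\le H(d)\le\min\{Kd,\theta\beta'\}.
\end{equation}

\emph{Step 2: the gain.}
Let $N=\artanh(U-c)-\artanh(-U-c)>0$.
If $|v_d|\le U$, then $e_\psi\ge N$ implies $v\ge U$, and $e_\psi\le-N$ implies $v\le-U$.
Take
\begin{equation*}
k\ge(N+r)/(r'-r).
\end{equation*}
If $E(0)\le r$, then $|s|\le(k+1)r$ at all times.
Whenever $|e_\zeta|\ge r'$, the error $e_\psi=s-ke_\zeta$ therefore has the sign opposite to $e_\zeta$ and magnitude at least $N$.

\emph{Step 3: excursions beyond $r'$.}
By symmetry, consider a time $t$ with $e_\zeta(t)<-r'$.
Let $t_0$ be the last earlier time with $e_\zeta=-r'$.
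On $[t_0,t]$ we have $e_\psi\ge N$, so $v>v_d$.
Moreover, if $x_d$ is within $\beta'$ of either limit, then \eqref{eq:class} gives $|v_d|\le U$, and hence $v\ge U$.

With $\ell=x_d-x$ and $d=1-x_d$, the derivative of $\ell-H(d)$ is $(1+H'(d))v_d-v$.
For $d\ge\beta'$ it is negative, because $H'(d)=0$.
For $d<\beta'$ it is at most $\sqrt{\beta'/d}\,\sqrt{2Ad}-U=0$.
Since $\ell=\ell_0(d)$ at $t_0$, \eqref{eq:H} yields
\begin{equation}\label{eq:lag}
\ell\le\min\{K(1-x_d),\theta\beta'\}\quad\text{on }[t_0,t].
\end{equation}

Next, $\ell-\theta(1+x_d)\le0$ at $t_0$ by \eqref{eq:ratio}.
Whenever this quantity is nonnegative, \eqref{eq:lag} gives $1+x_d\le\beta'$, so its derivative is $(1-\theta)v_d-v\le-\theta U<0$.
Thus $\ell\le\theta(1+x_d)$ on $[t_0,t]$.
Substituting both bounds in \eqref{eq:ratio} gives
\begin{equation*}
e^{2|e_\zeta(t)|}\le(1+K)/(1-\theta).
\end{equation*}

\emph{Step 4: exponential decay.}
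Since $s$ is bounded, Step 3 gives $E\le R$ with a uniform $R\ge1$.
If $E(0)\le\varepsilon_1$, use T1.2.
If $\varepsilon_1<E(0)\le r$, the time $T$ in T1.3 is uniformly bounded, and
$E(t)\le Re^{\lambda(T-t)}\le Ce^{-\lambda t}E(0)$ for all $t\ge0$.
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:coupled}}

Here $k=1$, so $s=e_\sigma$.
If $1-|x_d|\le V^2/(8A)$, then \eqref{eq:class} gives $|y_d|\le1-V/2$.
Hence there is $B$, depending only on $c$ and $A$, with
\begin{equation}\label{eq:B}
\tfrac12\big||\chi_d|-|\sigma_d|\big|=\min\{|\zeta_d|,|\psi_d|\}\le B .
\end{equation}

\emph{Step 1: comparison of the two errors.}
As a function of $(\sigma,\chi)$, $\rho$ has the partial derivatives
\begin{equation*}
\rho_\chi=\frac{\cosh\chi}{S},\qquad
\rho_\sigma=-\frac{\sinh\chi\tanh\sigma}{S},
\end{equation*}
where $S=(\cosh^2\sigma+\sinh^2\chi)^{1/2}$.
Both have magnitude at most one.
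So $\widetilde E\le2|e_\sigma|+|e_\chi|\le5E$ everywhere.

Conversely, suppose $|e_\sigma|\le1$.
For $|\chi'-\chi_d|\le1$, \eqref{eq:B} gives $|\sigma|\le|\chi'|+2B+2$, and thus
$\rho_\chi(\sigma,\chi')\ge\gamma:=(1+e^{4B+4})^{-1/2}$.
Since $\rho$ increases with $\chi$,
\begin{equation*}
\gamma\min\{|e_\chi|,1\}\le|\rho(\sigma,\chi)-\rho(\sigma,\chi_d)|\le|e_\rho|+|e_\sigma| .
\end{equation*}
Therefore $E\le C\widetilde E$ whenever $\widetilde E<\gamma/2$.
Since $|e_x|,|e_y|\le\min\{E,2\}$, the last assertion of the theorem follows.
With T1.2, we also obtain \eqref{eq:uges} when $\widetilde E(0)$ is below a fixed positive constant.
It remains only to prove
\begin{equation}\label{eq:goal}
\widetilde E(t)\le C\big(1+\widetilde E(0)\big)e^{-\lambda t}.
\end{equation}

\emph{Step 2: where $\rho$ is large.}
Let $D=\frac12(|\chi|-|\sigma|)_+$.
It equals $\min\{|\zeta|,|\psi|\}$ if $\zeta\psi<0$, and zero otherwise.
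From \eqref{eq:chi}, $\sinh2D\le\sinh|\rho|\le e^{2D}$, so
\begin{equation}\label{eq:D}
2D\le|\rho|\le2D+1 .
\end{equation}
In particular, $|\rho_d|\le2B+1$ and $D(0)\le C+\widetilde E(0)$.

\emph{Step 3: a bound on $D$.}
We claim that
\begin{equation}\label{eq:depth}
D(t)\le C+C\big(|s(0)|+D(0)\big)e^{-\mu t}.
\end{equation}
Let $b_0=\artanh(1-V/2)$.
We may assume $D(t)>b_0$ and, by symmetry, $\zeta(t)>0>\psi(t)$.
Let $t_0\ge0$ be the least time such that $\psi\le-b_0$ on $[t_0,t]$.
On this interval $v\le-V/2$ and $x>0$, so $t-t_0\le2/V$.
The function $p=e^{-2\zeta}=(1-x)/(1+x)$ satisfies $\dot p\ge V/4$ there, and hence
\begin{equation}\label{eq:p}
p(t)\ge p(t_0)+V(t-t_0)/4 .
\end{equation}

If $t_0=0$ and $\zeta(0)\le-\psi(0)$, then $D(t)\le\zeta(t)\le D(0)$.
This gives \eqref{eq:depth}, because $t\le2/V$.
In the remaining cases, $b_1:=-\psi(t_0)$ equals $b_0$ if $t_0>0$, and equals $D(0)$ if $t_0=0$.

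By \eqref{eq:B}, $1+x_dy_d\ge1-\tanh B$.
So $\tanh\sigma_d=(x_d+y_d)/(1+x_dy_d)$ is Lipschitz in time, uniformly over $\mathcal R_A$.
The quantity $P=\min\{1,e^{-2\sigma_d}\}$ is a $2$-Lipschitz function of $\tanh\sigma_d$, so it has a uniform Lipschitz constant $L$ in time.
Since $e^{-2\sigma_d}=p\,e^{2s-2\psi}$, inequality \eqref{eq:p} gives
\begin{equation*}
P(t)\le p(t_0)e^{2|s(t_0)|+2b_1}+L(t-t_0)\le Q\,p(t),
\end{equation*}
where $Q=e^{2|s(t_0)|+2b_1}+4L/V$.
If $P(t)=1$, this says $e^{2\zeta(t)}\le Q$.
Otherwise it says $e^{2s(t)-2\psi(t)}\le Q$.
In either case,
\begin{equation*}
D(t)\le|s(t)|+\tfrac12\log Q\le C+2|s(t_0)|+b_1 .
\end{equation*}
Together with $t_0\ge t-2/V$, this proves \eqref{eq:depth}.

\emph{Step 4: conclusion.}
Let $T$ be as in T1.3.
Since $\lambda\le\mu$, we have $e^{\lambda T}\le C(1+\widetilde E(0))$.
For $t\ge T$, \eqref{eq:goal} follows from T1.3 and $\widetilde E\le5E$.
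For $t\le T$, \eqref{eq:D} and \eqref{eq:depth} give
\begin{align*}
\widetilde E(t)&\le|s(t)|+|\rho(t)|+|\rho_d(t)|\\
&\le C+C\big(1+\widetilde E(0)\big)e^{-\mu t}.
\end{align*}
The constant term is at most $Ce^{\lambda(T-t)}$, so \eqref{eq:goal} holds here too.
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:any}}

We show that a robot with small exogenous error must run near the same speed limit as the reference, and so cannot close a gap while the reference cruises.

\emph{Step 1: choice of $\eta$.}
Consider these three pairs of disjoint subsets of $\mathcal B$:
\begin{align*}
&\{|x|\le\tfrac34,\ v=0\} &&\text{and}\quad \{|v|\ge V/2\},\\
&\{|x|\le\tfrac12,\ v=V/2\} &&\text{and}\quad \{v\le0\},\\
&\{|x|\le\tfrac12,\ v=-V/2\} &&\text{and}\quad \{v\ge0\}.
\end{align*}
In each pair, $\Phi$ maps the first set to a compact subset of $\mathbb R^2$ and the second to a closed one.
The two images are therefore a positive distance apart.
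Choose $\eta>0$ below all three distances.

Suppose that $E_\Phi\le\eta$, $|x|\le3/4$ and $|x_d|\le1/2$.
When $v_d$ rises through $V/2$, the second pair forces $v>0$.
The first pair then prevents $v$ from vanishing while $v_d\ge V/2$.
The analogous statement holds for negative velocities.

\emph{Step 2: the reference.}
Fix $A\ge64/V$.
The states within $\Phi$-distance $\eta$ of $\{|x|\le3/4,\ |y|\le1-1/A\}$ form a compact subset of $\mathcal B$.
Choose $0<\varepsilon<\min\{1/A,V/4\}$ so that this subset has no point with $|y|=1-\varepsilon$.

The reference starts from rest at $0$ and accelerates to $y_d=1-\varepsilon$.
It cruises until $x_d=1/4$, reverses to $y_d=-1+\varepsilon$, cruises until $x_d=-1/4$, reverses again, and so on.
Each change of velocity is smooth and monotone and lasts $4/A$.
Its size is less than $2$, so it can be made with $|\dot v_d|\le A$.
During such a change the position moves by at most $8/A\le1/8$.
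Thus $x_d\in\mathcal R_A$, $|x_d|\le3/8$, and each cruise lasts at least $1/16$.
At most $1+16t$ changes of velocity begin in $[0,t]$.

\emph{Step 3: the position error.}
Suppose $E_\Phi\le\eta$ and $|x|\le3/4$ on $[0,t]$.
During a cruise, Step 2 gives $|y|>1-1/A$, and Step 1 gives $v$ the sign of $v_d$.
Since $1/A<V$, both $y$ and $y_d$ lie within $1/A$ of the same endpoint, so $|\dot e_x|\le1/A$.
At all other times, $|\dot e_x|<2$.
Therefore
\begin{equation*}
|e_x(t)-e_x(0)|\le\frac tA+\frac8A(1+16t)=\frac{8+129t}{A}.
\end{equation*}
If the right side is less than $1/8$, this bound keeps $|e_x|<1/4$, and continuity justifies the supposition $|x|\le3/4$.
Otherwise \eqref{eq:slow} is trivial.
This proves \eqref{eq:slow}.

\emph{Step 4: the consequences.}
Suppose the estimate in T4.1 or T4.2 holds.
Start the robot at rest at $x_0\in(0,1/8]$.
Choose $x_0$, independently of $A$, so small that $E_\Phi(0)\le r$ and the estimate gives $E_\Phi\le\eta$ at all times.

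Each cruise covers at most $5/8$ at speed above $V/2$, so $v_d$ vanishes in every time interval of length $2/V$.
At these instants the reference lies in a compact subset of $\mathcal B$ that does not depend on $A$.
Hence there is $\eta'>0$, independent of $A$, such that $E_\Phi\le\eta'$ at such an instant implies $|e_x|\le x_0/2$.
By \eqref{eq:slow}, this cannot occur before time $(Ax_0/2-8)/129$.

A common $\mathcal{KL}$ estimate makes it occur by a time independent of $A$, which is a contradiction for large $A$.
This proves T4.1.
The exponential estimate makes it occur by time $C/\lambda_A+2/V$, with $C$ independent of $A$.
This forces $\lambda_A=O(1/A)$ and proves T4.2.
\hfill$\blacksquare$

\begin{thebibliography}{10}

\bibitem{ngo}
K.~B. Ngo and R.~Mahony, ``Bounded torque control for robot manipulators subject to joint velocity constraints,'' in \emph{Proc. IEEE Int. Conf. Robotics and Automation}, 2006, pp. 7--12.

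\bibitem{tee}
K.~P. Tee, S.~S. Ge, and E.~H. Tay, ``Barrier Lyapunov functions for the control of output-constrained nonlinear systems,'' \emph{Automatica}, vol.~45, no.~4, pp. 918--927, 2009.

\bibitem{ghosh}
P.~Ghosh and S.~Bhasin, ``Adaptive tracking control of uncertain Euler-Lagrange systems with state and input constraints,'' arXiv:2212.08495, 2022.

\bibitem{zhao}
K.~Zhao and Y.~Song, ``Neuroadaptive robotic control under time-varying asymmetric motion constraints: A feasibility-condition-free approach,'' \emph{IEEE Trans. Cybernetics}, vol.~50, no.~1, 2020.

\bibitem{liang}
R.~Liang and M.~Hassanalian, ``Unified constraint-embedded dynamic inversion for multi-envelope trajectory tracking of unmanned airships,'' arXiv:2612.04255, 2026.

\bibitem{charbonneau}
M.~Charbonneau, F.~Nori, and D.~Pucci, ``On-line joint limit avoidance for torque controlled robots by joint space parametrization,'' in \emph{Proc. IEEE-RAS Int. Conf. Humanoid Robots}, 2016; arXiv:1608.06767.

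\bibitem{pasandi}
V.~Pasandi and D.~Pucci, ``Torque control with joints position and velocity limits avoidance,'' in \emph{Proc. IEEE Int. Conf. Robotics and Automation}, 2023; arXiv:2303.17252.

\bibitem{delprete}
A.~Del~Prete, ``Joint position and velocity bounds in discrete-time acceleration/torque control of robot manipulators,'' \emph{IEEE Robotics and Automation Letters}, vol.~3, no.~1, 2018.

\bibitem{slotine}
J.-J.~E. Slotine and W.~Li, \emph{Applied Nonlinear Control}. Prentice Hall, 1991.

\bibitem{teel}
A.~R. Teel and L.~Zaccarian, ``On `uniformity' in definitions of global asymptotic stability for time-varying nonlinear systems,'' \emph{Automatica}, vol.~42, no.~12, 2006.

\end{thebibliography}

\end{document}
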